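# A Trainability Threshold for Variational Transdimensional Inference under Uniform Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transdimensional inference (VTI) fits a distribution over models jointly with a masked flow over their parameters. We ask when this joint problem can be solved globally from evaluations of the unnormalized posterior, without enumerating models. We assume that an autoregressive family matches each of the $H$ one-step log conditionals of the posterior to within $\zeta$, uniformly over prefixes. We assume no log-concavity, mixing or warm start.

The cost is governed by a star number, which counts the isolated peaks that the conditioners can form. For $\zeta\le H^{-1/2}$, and under polynomial bounds on metric entropy and the other size parameters, polynomially many evaluations suffice if differences of conditioners form only polynomially many peaks of height $H^{-1/2}$. For classes that allow soft masks, superpolynomially many peaks of height $H^{-1/2+c}$ force superpolynomial worst-case cost.

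For conditioners linear in $D$ fixed features, we give a polynomial-time algorithm when $\zeta\le(HD)^{-1/2}$. If $\zeta$ is larger by a factor $H^c$, every algorithm needs $H^{\Omega(\log H)}$ evaluations in the worst case. We also show that no polynomially bounded scalar learning rate makes gradient flow efficient, even on an exactly representable target.

## 1 Introduction

A transdimensional posterior $\pi(m,\theta_m)$ is a distribution over a model index $m\in\mathcal M$ and a parameter whose dimension depends on $m$. Davies, Mackinlay, Oliveira and Sisson [1] approximate it by a single density $q_\psi(m)q_\phi(\theta_m\mid m)$, trained to minimize the reverse Kullback–Leibler (KL) divergence.

Training is circular. A model receives weight only if its flow is accurate, and its flow improves only if the model is sampled. Two methods are offered in [1]. A Gaussian process surrogate has a guarantee, but it maintains estimates over all of $\mathcal M$ and presupposes that $\phi$ converges. An autoregressive network scales to exponentially large $\mathcal M$, but has no guarantee. It is stabilized by limiting the information gained in each step. Convergence rates and the correct scaling of these steps are left open.

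The underlying question is whether a good member of the variational family can be found when one exists. This paper studies that question for autoregressive families.

**Background: Why autoregressive training is difficult.** The correct conditional for one coordinate depends on the posterior mass of every completion. The variational objective replaces the logarithm of this mass by an evidence lower bound, which charges each branch for all errors downstream of it. An important branch can therefore be abandoned before it is trained. Fitting coordinates from last to first avoids this, but raises two other problems. Regression errors may be amplified at every level, and the prefixes on which accuracy matters are not known in advance.

**Contributions:** Under the uniform approximation assumption of Section 2, we prove the following.

- For an arbitrary conditioner class, we bound the number of evaluations needed to estimate model probabilities, sample the posterior and fit the family (Theorem 3.1). The bound depends on a star number and does not involve $|\mathcal M|$.
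- For linear conditioners, the algorithm runs in polynomial time up to approximation error $(HD)^{-1/2}$ (Theorem 3.2).
- A lower bound for all algorithms shows that peaks only slightly higher than $H^{-1/2}$ can hide almost all posterior mass (Theorem 3.3). This locates the worst-case threshold for convex symmetric classes that allow soft masks, up to an arbitrarily small power of $H$.
- Rescaling gradient steps cannot give a comparable guarantee (Proposition 3.6).

## 2 Formulating the training problem

### 2.1 Target and variational family

Write $m$ as a string of $p$ categorical symbols. As in [1], pad $\theta_m$ to dimension $d_{\max}$ with auxiliary reference variables. This gives a sequence $y=(y_1,\dots,y_H)$ with $H=p+d_{\max}$. Our results hold for any fixed order of the coordinates.

Let $\nu=\otimes_h\nu_h$ be a known reference probability measure. All densities are relative to $\nu$. Let $\eta>0$ be the unnormalized target. For a prefix $s$, define
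$$Z(s)=\int\eta(s,y')\,\nu(dy'),$$
which we assume finite. The total evidence is $Z=Z(\varnothing)$. With the model symbols first, $\pi(m)=\nu(m)Z(m)/Z$. The posterior density of the next coordinate is $\pi(a\mid s)=Z(sa)/Z(s)$. Fix an anchor value $0$ in each coordinate and put
$$L(s,a)=\log Z(sa)-\log Z(s0).$$

A *conditioner class* $\mathcal H$ is a set of functions $f:\mathcal X\to[-B,B]$, where $B\ge2$, all vanishing at a null context $o\in\mathcal X$. A known *encoder* assigns a context $x(s,a)\in\mathcal X$ to each prefix and next value, with $x(s,0)=o$. For $f=(f_1,\dots,f_H)\in\mathcal H^H$, define
$$q_f(a\mid s)\propto\exp f_h(x(s,a)),\qquad |s|=h-1.$$

For categorical coordinates these are autoregressive model weights. For real coordinates, the monotone maps from $\nu_h$ to $q_f(\cdot\mid s)$ form an autoregressive flow. Setting $x(s,\cdot)=o$ makes a coordinate identity-mapped, as in the CoSMIC masks of [1].

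Write $\mathcal G=\mathcal H-\mathcal H$. Fix a known $\zeta\in(0,1]$.

**Assumption 2.1 (Uniform approximation).** There is $f^*\in\mathcal H^H$ such that
$$|L(s,a)-f_h^*(x(s,a))|\le\zeta$$
for every $h$, every prefix $s$ of length $h-1$, and every $a$.

**Assumption 2.2 (Knots).** Each coordinate has at most $r$ known values, called knots, such that for every $s$ and $g\in\mathcal G$,
$$\sup_a|g(x(s,a))|\le\zeta+\max_{a\text{ a knot}}|g(x(s,a))|.$$

The second assumption holds for finite alphabets and for log densities interpolated linearly between knots. It also holds, with a fine grid, for uniformly Lipschitz log densities on an interval.

The first assumption gives $D_{\rm KL}(q_{f^*}\|\pi)\le H\zeta^2/2$ by Lemma A.1. A KL bound alone would not suffice. On $\{0,1\}^H$, the target $\eta=1+4^H\mathbf 1\{y=y^*\}$ is within $o(1)$ in KL of a product distribution. Yet finding an unknown $y^*$ takes order $2^H$ evaluations.

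A *query* at $y$ returns a fresh variable $W\ge0$ with
$$\mathbb EW=\eta(y),\qquad \mathbb EW^2\le V\eta(y)^2,$$
where $V$ is known. Exact evaluation has $V=1$. One may also take $y=m$ and let $W$ be an importance weight from any fixed flow that satisfies this moment bound. In that case the two assumptions concern only the model weights.

### 2.2 The star number

**Definition 2.3.** For a function class $\mathcal F$, let $\mathfrak s_{\mathcal F}(\zeta,\gamma)$ be the supremum of the integers $N$ for which there are $g_1,\dots,g_N\in\mathcal F$ and $x_1,\dots,x_N\in\mathcal X$ with
$$g_i(x_i)\ge\gamma,\qquad |g_i(x_j)|\le\zeta\quad(i\ne j).$$
Repetitions are allowed.

This is a two-scale version of the star number from active learning [7, 8]. It counts peaks of height $\gamma$ that are invisible from one another at resolution $\zeta$.

Let $\mathfrak h\ge1$ be such that $e^{\mathfrak h}$ sup-norm balls of radius $\zeta$ cover $\mathcal H$.

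We say that $\mathcal H$ *allows soft masks* if $0\in\mathcal H$ and, for every $x\in\mathcal X$ and $c\in[0,1]$, there is a context $cx$ with $f(cx)=cf(x)$ for all $f\in\mathcal H$.

The *linear class* consists of the functions $\langle w,\cdot\rangle$ with $\|w\|\le B$ on the unit ball of $\mathbb R^D$. It allows soft masks, and one can take $\mathfrak h=D\log(3B/\zeta)$.

## 3 The cost of global training

### 3.1 Estimation via certified completions

A *site* at level $h$ is a pair $(s,a)$ with $|s|=h-1$ and $a$ a knot. The algorithm keeps a finite list $U_h$ of sites, called the design, and a fit $f_h\in\mathcal H$ at each level. The initial fits are arbitrary.

Fix $\gamma>0$. A *certification rule* is a test, depending only on $U_h$, that passes a site $(s,a)$ only if
$$g\in\mathcal G,\quad\max_{(s',a')\in U_h}|g(x(s',a'))|\le4\zeta
\quad\Longrightarrow\quad|g(x(s,a))|\le\gamma.\tag{1}$$
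A prefix is certified if all its sites pass. Put
$$K=\exp\{H(\gamma+2\zeta)^2\}.$$

**Algorithm 1.** The subroutine $\mathrm{Estimate}(s,e)$ draws $R$ groups of $\lceil64VK/e^2\rceil$ independent completions of $s$ from $q_f$, with $R$ odd. If a completion meets an uncertified prefix, the subroutine adds one failing site to its design and is *interrupted*. Otherwise it returns the median of the group means of $W/q_f(y\mid s)$.

The main loop is as follows.

1. While unlabelled sites remain, choose one, $(s,a)$, at the deepest level. Call $\mathrm{Estimate}(sa,\zeta/4)$ and $\mathrm{Estimate}(s0,\zeta/4)$. If either is interrupted, restart this step.
2. If both return, label the site by the logarithm of their ratio. Choose $f_h\in\mathcal H$ within $2\zeta$ of all labels at its level, and return to step 1. Abort if this is impossible.
3. When all sites are labelled, answer a request for $Z(s)$ by $\mathrm{Estimate}(s,\varepsilon)$. If interrupted, return to step 1 and then retry.

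Below, $\widetilde O$ hides logarithms of the problem parameters, the number of requests and $1/\delta$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. Suppose $\mathfrak s=\mathfrak s_{\mathcal G}(8\zeta,\gamma)$ is finite, and let $\varepsilon,\delta\in(0,1/2]$. With suitable initial designs, Algorithm 1 uses
$$\widetilde O\big(VKH(\mathfrak s+1)\mathfrak h/\zeta^2\big)$$
training queries. With probability at least $1-\delta$, it then provides all of the following.

**(a)** Estimates of $Z(s)$ with relative error at most $\varepsilon$, for any prescribed number of adaptively chosen prefixes. Each costs $\widetilde O(VK/\varepsilon^2)$ queries.

**(b)** A sampler within total variation $\varepsilon$ of $\pi$. After one request for $Z$, each draw costs $O(VK/\varepsilon)$ expected queries.

**(c)** A member $\hat f\in\mathcal H^H$ with
$$D_{\rm KL}(q_{\hat f}\|\pi)\le32H\zeta^2+\varepsilon,$$
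using $\widetilde O(VKrBH^2\mathfrak h/(\varepsilon\zeta^2))$ further queries.

Part (a) includes the total evidence and the probability of any model, however small. Parts (a) and (b) concern the true posterior and have no error floor due to $\zeta$.

The reason errors do not compound is that downstream fits serve only as importance proposals. Their errors affect the variance of a label, where they add in quadrature. The label itself can still be made accurate to $\zeta$.

### 3.2 Polynomial time for linear conditioners

Theorem 3.1 counts queries, and its initial designs may be expensive to find. For linear conditioners, the designs can be grown from empty lists.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold for the linear class, with $H\zeta^2\le D$. Put $k=\lceil\zeta\sqrt{HD}\rceil$. Count arithmetic operations, queries, encoder evaluations, and draws from or evaluations of one-step variational conditionals at unit cost. Then tasks (a)–(c) can be performed, with probability at least $1-\delta$, in time
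$$(2D)^{O(k)}\operatorname{poly}\big(H,B,r,V,1/\zeta,1/\varepsilon,\log(1/\delta)\big).$$
The bound is for one request, one fit, or one draw in expectation. In particular, the time is polynomial whenever $\zeta\le(HD)^{-1/2}$.

### 3.3 A lower bound for every algorithm

**Theorem 3.3.** There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ allow soft masks, let $\zeta\ge0$, and let $J\ge3$ be an integer with $\mathfrak s_{\mathcal H}(\zeta,\gamma)\ge2^J$. Suppose that either

**(i)** $\gamma\ge2J$ and $H\ge J$; or

**(ii)** $\gamma\le1$ and $H\gamma^2\ge C_0e^{2\sqrt J}$.

Then there are a reference measure on $\{0,+,-\}^H$, an encoder, and $2^J$ targets satisfying Assumptions 2.1 and 2.2 for which the following holds. On a uniformly random one of these targets, any algorithm making fewer than $2^{J-2}$ exact queries outputs, with probability at least $3/4$, a distribution $q$ with
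$$\|q-\pi\|_{\rm TV}\ge\tfrac12-2^{-J},\qquad D_{\rm KL}(q\|\pi)\ge(J/2-1)\log2.$$
Nor can such an algorithm estimate $Z$ within a factor two, with probability $2/3$, on each of these targets and on $\eta\equiv1$.

Case (i) adapts the hidden-path construction of [3]. Case (ii) needs a different construction, because no single conditional may differ much from the reference. It shows that the factor $\sqrt H$ in the upper bounds is necessary.

**Corollary 3.4 (The threshold).** Consider classes indexed by $H$, with $\zeta\le H^{-1/2}$ and with $B,r,V,\mathfrak h,1/\zeta$ polynomially bounded.

**(a)** If $\mathfrak s_{\mathcal G}(8\zeta,8H^{-1/2})$ is polynomially bounded, the tasks of Theorem 3.1 take polynomially many queries. For convex symmetric $\mathcal H$, it suffices that $\mathfrak s_{\mathcal H}(\zeta,H^{-1/2})$ be polynomially bounded.

**(b)** If $\mathcal H$ allows soft masks and $\mathfrak s_{\mathcal H}(\zeta,H^{-1/2+c})=H^{\omega(1)}$ for some fixed $c\in(0,1/2]$, then $H^{\omega(1)}$ queries are necessary in the worst case over references, encoders and targets.

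**Corollary 3.5 (Linear conditioners).**

**(a)** Fix $c\in(0,1/2]$. At error $\zeta=H^c(HD)^{-1/2}$, the linear class requires $H^{\Omega(\log H)}$ queries in the worst case.

**(b)** Suppose that for every $D$ an encoder is available that satisfies the two assumptions with error $AD^{-\alpha}$. Suppose that $A\ge1$ and $V$ are polynomial in $H$, and that $B$ and $r$ are polynomial in $H$ and $D$.

- For every fixed $\alpha>1/2$, a fit with KL divergence at most $\varepsilon$ can be found with probability $2/3$ in time $\operatorname{poly}(H,1/\varepsilon)$.
- For $\alpha=1/2$, the worst case requires $2^{\Omega(H)}$ queries.

Thus the Monte Carlo approximation rate is the exact boundary, among power laws, for a general training guarantee.

### 3.4 Rescaling the gradient does not suffice

**Proposition 3.6.** For $H>100$, there are two targets on $\{0,1\}^H$, each exactly representable by the linear class with $D=1$ and $B\le2H$, with the following properties. Training starts at $w=0$.

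**(a)** On the first target, consider $\dot w=-\rho(t)\nabla D_{\rm KL}(q_w\|\pi)$ with any scalar rate $\rho(t)\ge0$. The divergence remains at least $1/2$ as long as $\int_0^t\rho\le e^{(H-1)/200}$.

**(b)** On the second target, consider any method that samples from its current $q_w$ and does not move while all observed values of $\log(\eta/q_w)$ are equal. After $T$ samples, with probability at least $1-T2^{-H}$, its divergence is at least $H\log2-1$.

Part (b) covers the score-function estimator with the running baseline of [1], under any information limit or linear preconditioner. Both failures occur within the model weights, so perfectly trained flows would not prevent them. Theorem 3.2 solves both problems in polynomial time.

## 4 Related work

Yin and Jiao [14] develop a structured dimension-matching version of VTI. Convergence results for black-box variational inference, such as [12], treat Gaussian families and log-concave targets of fixed dimension. Collapse through vanishing mixture weights, and its mitigation by annealing, are analyzed in [15, 16]. Proposition 3.6 is a simple relative of those results and of exponential lower bounds for softmax policy gradient [13].

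The closest positive result we know is by Foster, Mhammedi and Rohatgi [2], in KL-regularized reinforcement learning. They obtain a polynomial-time algorithm when the optimal policy is exactly autoregressive and log-linear, under a per-step coverage condition. Polynomial solvability of the exactly linear case is therefore theirs in substance. Our contributions are the treatment of general conditioner classes, the threshold in approximation error, and consistent inference for the true posterior below that threshold.

Growing a design when a simulation meets an uncertain state follows [5, 6]. The $\sqrt D$ cost of extrapolation, and the use of nearly orthogonal features in lower bounds, come from [3, 4]. Those lower bounds need errors of order at least $D^{-1/2}$. Corollary 3.5(a) reaches errors smaller by almost $\sqrt H$. The tensor-power argument in Appendix B is Barvinok's [9]. Backward fitting of importance proposals appears in efficient importance sampling and controlled sequential Monte Carlo [10, 11].

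## 5 Examples

### 5.1 Robust variable selection with a banded design

Give each coefficient a spike-and-slab prior on $[-1,1]$, and use this prior as the reference. Let $y_h$ be the $h$th coefficient, so that inclusion and value are generated together. Use the Gaussian-mixture likelihood of [1]. Suppose that each observation involves at most $b$ consecutive predictors. Let $\Lambda\ge1$ bound the sum of the sup-norm Lipschitz constants of the log-likelihood terms.

Factors involving only the prefix cancel from $L(s,a)$. Hence $L$ is a $2\Lambda$-Lipschitz function of $a$ and the preceding $b-1$ coefficients. Take $\mathcal H$ to be all such functions vanishing at $a=0$. Assumption 2.1 then holds for every $\zeta$.

The contexts in an $(8\zeta,16\zeta)$-star of $\mathcal G$ are at least $2\zeta/\Lambda$ apart. So the star number, like $\mathfrak h$ and $r$, is polynomial in $\Lambda/\zeta$ for fixed $b$. With $\zeta$ of order $\sqrt{\varepsilon/H}$, Theorem 3.1 gives KL error $O(\varepsilon)$ from polynomially many queries. Dynamic programming also applies here. The example shows that the assumptions allow $2^H$ models with multimodal conditionals.

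### 5.2 One trainable hidden unit

Let $\mathcal H=\{x\mapsto\max(\langle w,x\rangle,0):\|w\|\le B\}$ on the unit ball of $\mathbb R^{D+1}$. By Lemma C.1 there are $\lfloor e^{D/16}\rfloor$ unit vectors $v_i\in\mathbb R^D$ with pairwise inner products at most $1/2$. Set
$$x_i=(v_i,1)/\sqrt2,\qquad w_i=(2B/\sqrt5)(v_i,-1/2).$$
These form a star with background $0$ and height $B/\sqrt{10}$. Theorem 3.3(i) gives a lower bound of $2^{\Omega(\min(H,B,D))}$ queries, even for exactly representable targets. A guarantee for trainable ReLU conditioners must therefore use more than expressiveness.

## 6 Discussion

Under uniform approximation, a large model space is not itself an obstacle to VTI. The obstacle is the number of places where a conditioner can be wrong by about $H^{-1/2}$ without being detectably wrong elsewhere.

The results have several limits.

- Assumption 2.1 includes improbable prefixes, and an upper bound $\zeta$ must be known.
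- The algorithm fits a separate conditioner for each coordinate. It does not train the weight-shared, multilayer inverse autoregressive flows of [1].
- For general classes we bound queries only.
- The lower bounds use a specially constructed encoder.
- We do not determine the exact cost above the threshold. Just above it, our lower bound is quasi-polynomial and our upper bound is stretched exponential.

## References

1. L. Davies, D. Mackinlay, R. Oliveira, S. A. Sisson. Variational transdimensional inference. arXiv:2506.04749, 2025.
2. D. J. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. COLT, 2025.
3. S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
4. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
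5. S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.
6. D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. ALT, 2022.
7. S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
8. D. J. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.
9. A. Barvinok. Thrifty approximations of convex bodies by polytopes. IMRN, 2014.
10. J.-F. Richard, W. Zhang. Efficient high-dimensional importance sampling. Journal of Econometrics, 2007.
11. J. Heng, A. Bishop, G. Deligiannidis, A. Doucet. Controlled sequential Monte Carlo. Annals of Statistics, 2020.
12. J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. NeurIPS, 2023.
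13. G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.
14. P. Yin, X. Jiao. Structured dimension-matching variational transdimensional inference. arXiv:2608.05607, 2026.
15. R. Soletskyi, M. Gabrié, B. Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
16. L. Fogliani, B. Loureiro, M. Gabrié. Annealing in variational inference mitigates mode collapse: a theoretical study on Gaussian mixtures. arXiv:2602.12923, 2026.

## Appendix A: Analysis of certified completions

### A.1 Importance weights

**Lemma A.1.** Let $P,Q$ be probability measures with $dP/dQ\propto e^d$ and $|d|\le c$. Then
$$\mathbb E_Q(dP/dQ)^2\le e^{c^2},\qquad D_{\rm KL}(Q\|P)\le\min(c^2/2,\,2c).$$

*Proof.* Put $F(t)=\log\mathbb E_Qe^{td}$. Its second derivative is a variance of $d$, so it lies in $[0,c^2]$. The logarithm of the second moment is $F(2)-2F(1)+F(0)\le c^2$. The divergence is $F(1)-F'(0)$, which is at most $c^2/2$ and at most $2c$. ∎

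Call level $h$ *valid* if $|f_h-f_h^*|\le4\zeta$ on the contexts of $U_h$. At a certified prefix of a valid level, (1) and the two assumptions give
$$\sup_a|f_h(x(s,a))-L(s,a)|\le\gamma+2\zeta.\tag{2}$$

**Lemma A.2.** Suppose all levels after a prefix $s$ are valid. Let $C$ be the event that a completion of $s$ meets no uncertified prefix, including $s$ itself if $|s|<H$. Let $M=W/(Z(s)q_f(y\mid s))$. Then, under $q_f(\cdot\mid s)$,
$$\mathbb E[M\mathbf 1_C]=\pi(C\mid s),\qquad
\mathbb E[M^2\mathbf 1_C]\le VK,\qquad
\pi(C^c\mid s)^2\le Kq_f(C^c\mid s).$$

*Proof.* Stop the completion at its first uncertified prefix, or at length $H$. Let $P$ be the product of the one-step ratios $\pi/q_f$ over the steps taken. By (2) and Lemma A.1, each factor has conditional second moment at most $e^{(\gamma+2\zeta)^2}$. Thus $\mathbb EP^2\le K$.

For any event $E$ determined by the stopped path, $\pi(E\mid s)=\mathbb E[P\mathbf 1_E]$. Both $C$ and $C^c$ are such events. On $C$ the product telescopes, so $\mathbb E[M\mid y]=P$ and $\mathbb E[M^2\mid y]\le VP^2$. This gives the first two claims. Cauchy–Schwarz applied to $\mathbb E[P\mathbf 1_{C^c}]$ gives the third. ∎

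Say that $\mathrm{Estimate}(s,e)$ *errs* if it returns a value and either its relative error exceeds $e$ or $\pi(C^c\mid s)>e/2$.

**Lemma A.3.** Under the hypothesis of Lemma A.2, the subroutine errs with probability at most $2^{-R}$.

*Proof.* If $q_f(C^c\mid s)\ge e^2/(4K)$, the probability of avoiding interruption is at most $\exp(-16R)$.

Otherwise $\pi(C^c\mid s)<e/2$. By Chebyshev's inequality, a group mean of $M\mathbf 1_C$ differs from $\pi(C\mid s)$ by more than $e/2$ with probability at most $1/16$. The median does so with probability at most $2^R16^{-R/2}=2^{-R}$. If there is no interruption, every sampled $M$ equals $M\mathbf 1_C$. ∎

### A.2 Correctness and cost

Suppose each design has size at most $S$ throughout. Appendix B supplies $S$ for each theorem.

Every attempt to label a site either succeeds or adds a site. There are thus at most $2HS$ such attempts. Likewise, $T$ requests need at most $T+HS$ attempts. The total number of subroutine calls is at most $5HS+T$. Choose $R$ so that $(5HS+T)2^{-R}\le\delta/2$, counting in $T$ the requests used below.

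Until a call errs, every label is within $2\zeta/3$ of $L$, because $|\log(1+z)|\le\zeta/3$ for $|z|\le\zeta/4$. So $f_h^*$ is within $5\zeta/3$ of every label, and step 2 is feasible. Every fully labelled level is then valid.

Working at the deepest unlabelled level ensures that each call uses only fully labelled levels. Lemma A.3 therefore applies conditionally on the history up to each call. A union bound shows that no call errs with probability at least $1-\delta/2$. We work on this event, which proves the accuracy claim in (a).

**Sampling.** Obtain $\hat Z$ from $\mathrm{Estimate}(\varnothing,\varepsilon)$ and freeze the fits and designs. Put $Q=4VK\hat Z/\varepsilon$. Repeatedly draw $y\sim q_f$, and accept it with probability
$$\mathbf 1_C\min\{1,W/(q_f(y)Q)\}.$$
The output law is proportional to the measure $\mathbb E[\mathbf 1_C\min(M,Q/Z);\,dy]$, which is dominated by $\pi$. Its missing mass is at most
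$$\pi(C^c)+\frac ZQ\mathbb E[M^2\mathbf 1_C]\le\frac\varepsilon2+\frac\varepsilon2,$$
since $\hat Z\ge Z/2$. The total variation error is therefore at most $\varepsilon$. The acceptance probability is at least $(1-\varepsilon)Z/Q\ge\varepsilon/(12VK)$. This proves (b).

**Fitting the family.** Construct $\hat f_1,\dots,\hat f_H$ in forward order. Put
$$\alpha=\frac{\varepsilon}{5BH},\qquad n=\left\lceil\frac{\mathfrak h+\log(2H/\delta)}\alpha\right\rceil.$$
At level $h$, draw $n$ independent prefixes using $\hat f_1,\dots,\hat f_{h-1}$. Label all their knots through requests of accuracy $\zeta/4$. Choose $\hat f_h$ within $2\zeta$ of these labels. It is then within $4\zeta$ of $f_h^*$ at the sampled sites.

Let $\tilde f$ be a centre of the $\zeta$-cover within $\zeta$ of $\hat f_h$. It is within $5\zeta$ of $f_h^*$ at those sites. Call a prefix exceptional for a centre if that centre differs from $f_h^*$ by more than $5\zeta$ at one of its knots.

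A fixed centre whose exceptional prefixes have probability above $\alpha$ escapes detection with probability at most $e^{-\alpha n}$. A union bound over centres and levels costs at most $\delta/2$. We may thus assume that the exceptional prefixes of $\tilde f$ have probability at most $\alpha$.

At every other prefix, $|\hat f_h-f_h^*|\le6\zeta$ at the knots. Hence $|\hat f_h(x(s,a))-L(s,a)|\le8\zeta$ for all $a$. By Lemma A.1, the one-step divergence there is at most $32\zeta^2$. At exceptional prefixes it is at most $2(2B+\zeta)\le5B$. The chain rule gives
$$D_{\rm KL}(q_{\hat f}\|\pi)\le32H\zeta^2+5BH\alpha.$$
This proves (c), using at most $2Hrn$ requests.

## Appendix B: Construction of the designs

### B.1 General conditioners

**Lemma B.1.** Each level has a design of size at most $8(\mathfrak s+1)\mathfrak h+1$ for which (1) holds at every site.

*Proof.* Let $X$ be the set of contexts of all sites at this level. Call $g\in\mathcal G$ *large* if $|g(x_g)|>\gamma$ for some $x_g\in X$.

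The class $\mathcal G$ is covered by $e^{2\mathfrak h}$ balls of radius $2\zeta$. Choose one large function from each ball that contains one. Every large function is within $4\zeta$ of a chosen representative. Say that $x$ *detects* $g$ if $|g(x)|>8\zeta$.

Put $N=\mathfrak s+1$. We claim that, for any nonempty set of representatives, some $x\in X$ detects more than a fraction $1/(4N)$ of them.

Suppose not. Draw $g_1,\dots,g_{2N}$ independently and uniformly from the set. The expected number of ordered pairs $i\ne j$ for which $x_{g_j}$ detects $g_i$ is less than $N$. Fix an outcome with fewer than $N$ such pairs, and delete one index from each pair. At least $N$ indices remain. Since $\mathcal G$ is symmetric, changing signs gives an $(8\zeta,\gamma)$-star of size $N$. This contradicts the definition of $\mathfrak s$.

Now choose contexts greedily. After $j$ choices, at most $e^{2\mathfrak h-j/(4N)}$ representatives remain undetected. None remain after $\lfloor8N\mathfrak h\rfloor+1$ choices. Every large function then exceeds $4\zeta$ in absolute value at a chosen context, which is (1). ∎

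*Proof of Theorem 3.1.* Start with these designs and certify every site. No call is interrupted. Training takes at most $2HS$ calls of accuracy $\zeta/4$, with $S$ given by Lemma B.1. The remaining claims and counts follow from Appendix A.2. ∎

### B.2 Linear conditioners

*Proof of Theorem 3.2.* Let $\varphi(x)=x^{\otimes k}$. These vectors have norm at most one and lie in the space of symmetric tensors, of dimension $D_k=\binom{D+k-1}k$. On that space define
$$\Sigma=\lambda I+\sum_{(s,a)\in U_h}\varphi(x(s,a))\varphi(x(s,a))^\top,\qquad\lambda=(2\zeta/B)^{2k}\le1.$$
Start with empty designs. Pass a site with context $x$ when $\varphi(x)^\top\Sigma^{-1}\varphi(x)\le1$.

**Design size.** Each added site more than doubles $\det\Sigma$. With $t=|U_h|/D_k$, the trace bound on the determinant gives
$$2^t\le1+t/\lambda\le2^{1+t/2}/\lambda.$$
Put $\ell=\log_2(B/\zeta)\ge1$. Then $t\le2+4k(\ell-1)$, so
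$$|U_h|+1\le S:=4k\ell D_k.$$

**Certification.** Let $g=\langle v,\cdot\rangle\in\mathcal G$ satisfy the hypothesis of (1). Then $\|v\|\le2B$. At a passing context, Cauchy–Schwarz gives
$$g(x)^{2k}=\langle v^{\otimes k},\varphi(x)\rangle^2
\le(v^{\otimes k})^\top\Sigma v^{\otimes k}\le S(4\zeta)^{2k}.$$
Thus (1) holds with $\gamma=4\zeta S^{1/(2k)}$.

**Variance.** Use $(4k)^{1/k}\le4$, $\ell^{1/k}\le1+\ell/k$ and $D_k^{1/k}\le e(1+D/k)$. Also, $H\zeta^2\le D$ implies $H\zeta^2\le k$, and therefore $H\zeta^2(1+D/k)\le2k$. It follows that
$$\log K\le36H\zeta^2S^{1/k}\le288e\,(k+\ell).$$
So $K=e^{O(k)}(B/\zeta)^{O(1)}$.

**Time.** The tests take time polynomial in $D^k$ and $S$. Each fit minimizes a maximum of absolute affine functions over a ball. As long as no call errs, the optimum is at most $5\zeta/3$. Projected subgradient descent reaches $2\zeta$ in $O(B^2/\zeta^2)$ iterations. Appendix A.2 now gives the theorem. ∎

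The polynomial is much smaller slightly below the threshold. If $144\zeta^2HD\ell\le1$, then $k=1$ and $K\le e$. All labelling in steps 1 and 2 then costs $\widetilde O(VHD/\zeta^2)$ queries.

## Appendix C: Lower bounds

### C.1 Hiding the posterior mass

*Proof of Theorem 3.3.* Give each coordinate the reference probabilities $\nu_h(0)=\alpha$ and $\nu_h(\pm)=(1-\alpha)/2$. Put $\kappa=(1+\alpha)/(1-\alpha)$. The value of $\alpha$ is chosen below.

**A public process.** Divide an initial part of the coordinates into $J$ consecutive stages of fixed length. During stage $j$, a prefix determines an address $\omega\in\{+,-\}^{j-1}$ and two counters $u_+,u_-\ge1$. Initially the address is empty and both counters equal $2^J$.

At each step we specify numbers $t_\sigma\in[0,1-1/u_\sigma]$ for $\sigma\in\{+,-\}$. After the next symbol $a$, update
$$u_\sigma\leftarrow
\begin{cases}u_\sigma(1+\kappa t_\sigma),&a=\sigma,\\
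u_\sigma(1-t_\sigma),&a\ne\sigma.\end{cases}$$
Each update preserves the conditional mean under $\nu$. We will choose the steps so that two properties hold along *every* string:

- **(P1)** At the end of each stage, at least one counter equals $1$.
- **(P2)** At every step, $\xi_\sigma:=\log\dfrac{1+\kappa t_\sigma}{1-t_\sigma}\le\gamma$.

At the end of a stage, append to the address the sign of the larger counter, with ties going to $+$. Set both counters to the larger value. Every full string $y$ thus has an address $\omega(y)\in\{+,-\}^J$.

**The targets.** Fix a secret $\omega^*\in\{+,-\}^J$. During stage $j$, put $M=u_{\omega_j^*}$ if the current address is $\omega^*_{<j}$, and put $M=1$ otherwise. By (P1), this definition is consistent across stage boundaries. After stage $J$, keep $M$ constant.

Then $M$ is a $\nu$-martingale. Define $\eta$ to be its terminal value. We have
$$Z(s)=M(s),\qquad Z=2^J,\qquad\eta(y)=1\ \text{ whenever }\omega(y)\ne\omega^*.\tag{3}$$
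During stage $j$, $L(s,\sigma)=\xi_\sigma$ if $\omega\sigma=\omega^*_{\le j}$. All other values of $L$ are zero.

**The encoder.** For stage $j$, index $2^j$ elements of the given star by the strings in $\{+,-\}^j$. Using (P2) and a soft mask, set
$$x(s,\sigma)=\frac{\xi_\sigma}{g_{\omega\sigma}(x_{\omega\sigma})}\,x_{\omega\sigma}.$$
Use the null context for the symbol $0$ and after the last stage. This encoder does not depend on the secret.

Take $f_h^*=g_{\omega^*_{\le j}}$ throughout stage $j$. It equals $L$ when $\omega\sigma=\omega^*_{\le j}$, and has absolute value at most $\zeta$ otherwise. So Assumption 2.1 holds. Assumption 2.2 holds because the alphabet is finite. The target $\eta\equiv1$ is represented by $0\in\mathcal H$.

**Indistinguishability.** Fix the algorithm's randomness and answer every query by $1$. Its $T<2^{J-2}$ queries meet at most $T$ addresses. Its output $q$ gives mass above $1/2$ to at most one address.

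For a uniform secret, with probability at least $1-(T+1)2^{-J}\ge3/4$, the secret is none of these addresses. By (3), the actual run is then identical to this run. The set $E=\{y:\omega(y)\ne\omega^*\}$ has $q(E)\ge1/2$ and $\pi(E)\le2^{-J}$. This gives the total variation bound. Applying data processing to $\mathbf 1_E$ gives the KL bound.

An evidence estimator that succeeds on $\eta\equiv1$ outputs at most $2$ with probability at least $2/3$. It then does so on a random secret with probability at least $1/2$, although $Z\ge8$.

It remains to arrange (P1) and (P2).

**Case (i).** Take $\alpha=1/3$, so $\kappa=2$. Use one step per stage, with $t_\sigma=1-1/u_\sigma$. Every symbol sends at least one counter to $1$. A counter grows by at most a factor three per stage. Hence $\xi_\sigma\le\log(3u_\sigma)\le J\log6\le\gamma$.

**Case (ii).** We must force one counter down to $1$ using small steps, while limiting the growth of the other. Put
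$$t=\gamma/4,\qquad\alpha=t/100,\qquad
X_j=2J(1+J^{-1/2})^{j-1},\qquad\beta_j=\sqrt J/X_j\le1/2.$$
Then $\kappa-1\le t/40$. In stage $j$, write $\beta=\beta_j$ and $u_{\min}=\min(u_+,u_-)$. If $u_{\min}=1$, set both steps to zero. Otherwise set
$$\bar t_\sigma=t(u_{\min}/u_\sigma)^\beta,\qquad t_\sigma=\min(\bar t_\sigma,\,1-1/u_\sigma).$$
Property (P2) follows from $\xi_\sigma\le\kappa t+t/(1-t)\le4t$.

Consider the potential $\Phi=u_+^\beta+u_-^\beta$. Taylor's theorem gives
$$(1+z)^\beta\le1+\beta z-\beta z^2/9\qquad(|z|\le1/2).$$
Take a step after which both counters still exceed $1$. Each decreasing counter must have used $t_\sigma=\bar t_\sigma$. An increasing counter is multiplied by at most $1+\kappa\bar t_\sigma$.

Since $u_\sigma^\beta\bar t_\sigma=tu_{\min}^\beta$ for both signs, the linear terms sum to at most $\beta(\kappa-1)tu_{\min}^\beta$. The smaller counter has $\bar t_\sigma=t$, so its quadratic term is at most $-\beta t^2u_{\min}^\beta/9$. Therefore, whatever the symbol,
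$$\Delta\Phi\le\beta t^2u_{\min}^\beta\left(\frac1{40}-\frac19\right)\le-\frac{\beta t^2}{12}.$$
If both counters begin the stage at $u$, one therefore reaches $1$ within $24u^\beta/(\beta t^2)+1$ steps.

Just before that happens, $u_{\min}\le1/(1-t)\le4/3$. The $\beta$th power of the other counter is then at most $2u^\beta-1$. In the last step it increases by at most $\beta\kappa tu_{\min}^\beta\le1$. The surviving counter is thus at most $2^{1/\beta}u$.

Because $X_j+1/\beta_j=X_{j+1}$, induction gives $\log_2u\le X_j$ at the start of stage $j$. Consequently
$$u^{\beta_j}\le2^{\sqrt J},\qquad1/\beta_j\le2\sqrt J\,e^{\sqrt J}.$$
Stages of length $\lceil48\sqrt J(2e)^{\sqrt J}/t^2\rceil+1$ ensure (P1). Since $2e<e^2$, their total length is at most $C_0e^{2\sqrt J}/\gamma^2\le H$ for an absolute $C_0$. ∎

### C.2 Consequences

**Lemma C.1.** For every $\chi>0$, there are $\lfloor e^{\chi^2D/4}\rfloor$ unit vectors in $\mathbb R^D$, with repetitions allowed, whose pairwise inner products have absolute value at most $\chi$.

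*Proof.* Choose independent normalized random sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-\chi^2D/2}$. The sum over pairs is less than one. ∎

Taking $g_i=\gamma\langle x_i,\cdot\rangle$ shows that the linear class satisfies
$$\mathfrak s_{\mathcal H}(\zeta,\gamma)\ge\left\lfloor\exp\frac{\zeta^2D}{4\gamma^2}\right\rfloor\qquad(\gamma\le B).\tag{4}$$

*Proof of Corollary 3.4.* For (a), take $\gamma=8H^{-1/2}$ in Theorem 3.1, so that $K$ is bounded. If $\mathcal H$ is convex and symmetric, then $\mathcal G/8\subseteq\mathcal H$. Hence $\mathfrak s_{\mathcal G}(8\zeta,8H^{-1/2})\le\mathfrak s_{\mathcal H}(\zeta,H^{-1/2})$.

For (b), apply Theorem 3.3(ii) with
$$J=\left\lfloor\min\left\{\log_2\mathfrak s_{\mathcal H}(\zeta,H^{-1/2+c}),\ \tfrac14\log^2(H^{2c}/C_0)\right\}\right\rfloor=\omega(\log H).\qquad∎$$

*Proof of Corollary 3.5.* For (a), take $\gamma=H^{(c-1)/2}$. Then $H\gamma^2=H^c$, and (4) gives a star of size $\lfloor\exp(H^c/4)\rfloor$. Theorem 3.3(ii) applies with $J=\Omega(\log^2H)$.

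For (b) with $\alpha>1/2$, choose $D=\lceil(64A^2H/\varepsilon)^{1/(2\alpha-1)}\rceil$. Then $\zeta^2HD\le\varepsilon/64$. Theorem 3.2, at accuracy $\varepsilon/2$, gives the claim.

For $\alpha=1/2$, use case (i) with $J=H$ and $B=\gamma=2H$. Its targets do not depend on the chosen star. For every $D$, (4) supplies an encoder with error $4H^{3/2}D^{-1/2}$. None of these encoders depends on the secret, so the lower bound persists when all of them are available. ∎

## Appendix D: Failure of rescaled gradients

*Proof of Proposition 3.6.* Use the uniform reference on $\{0,1\}^H$. Write $\sigma$ for the logistic function and put $n=H-1$.

**(a)** Set $x(\varnothing,1)=1$, and set $x(s,1)=y_1$ for nonempty $s$. Let the target have weights $(0,1,\dots,1)$.

By symmetry, the trajectory has $w_1=a$ and $w_2=\dots=w_H=b$. Let $g(b)$ be the KL divergence from $\mathrm{Bernoulli}(\sigma(b))$ to $\mathrm{Bernoulli}(\sigma(1))$. The objective is
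$$D_{\rm KL}\big(\mathrm{Bernoulli}(\sigma(a))\,\|\,\mathrm{Bernoulli}(1/2)\big)+n\sigma(a)g(b).$$
In the time variable $\tau=\int\rho$, the dynamics are
$$a'=-\sigma'(a)(a+ng(b)),\qquad b'=\sigma(a)\sigma'(b)(1-b).$$
Thus $a\le0$ and $b$ increases within $[0,1)$. For $b\le1/2$,
$$g(b)=\int_b^1\sigma'(v)(1-v)\,dv\ge\sigma'(1)/8>1/50.$$
While $b\le1/2$ and $a\ge-n/100$,
$$\frac{da}{db}=-\frac{(1-\sigma(a))(a+ng(b))}{\sigma'(b)(1-b)}\le-\frac n{50}.$$
It follows that $a\le-n/200$ throughout $1/4\le b\le1/2$. On this interval $b'\le e^{-n/200}/4$, so crossing it takes $\tau$-time at least $e^{n/200}$.

Until then, minimizing the objective over $a$ bounds it below by $-\log\big((1+e^{-n/50})/2\big)>1/2$.

**(b)** Let $x(s,1)$ indicate that $s$ consists entirely of ones, and put $\eta=1+4^H\mathbf 1\{y=(1,\dots,1)\}$. The weights $w_h^*=\log(1+2^{H+h})\le2H$ represent this target exactly.

At $w=0$, every observed log ratio is zero unless the all-ones string is sampled. The method therefore remains at $w=0$ for $T$ samples with probability at least $1-T2^{-H}$. Its divergence there is
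$$\log(1+2^H)-2^{-H}\log(1+4^H)\ge H\log2-1.\qquad∎$$
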